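# A Cube-Root Law for the Support Vectors of Cyclic Window Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* Qi, Silvestrov and Nazir illustrate their generalized support vector machine on the $n$ cyclic windows of length $m$ of a vector, with a solution that puts every window on the margin. We ask how many windows lie on the optimal margin when the vector is random. The answer is asymptotically $K\,n(\sigma m)^{-2/3}$, where $\sigma$ is the coefficient of variation of the squared entries. The constant $K$ does not depend on the law of the entries, but it does depend on the arithmetic of $m/n$. It equals $(\pi^2/3)^{1/3}$ when $m/n=1/2$, and it takes one strictly larger value for all irrational limits of $m/n$. The same constant gives the second-order term of the optimal norm.

## 1. Support Vector Machine for Cyclic Windows

The number of support vectors measures the size of a support vector machine (SVM) and bounds its leave-one-out error. For independent samples it has been computed by methods of statistical physics [2]. The regime in which every point is a support vector was studied in [3] and located sharply for Gaussian samples in [4].

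Example 2.12 of [1] introduces strongly dependent data. The positive class consists of the $n$ cyclic windows of length $m$ of $(\alpha_1,\dots,\alpha_n)$, and the negative class is $\kappa$ times the positive class. The solution given there is
$$\mathbf w=\frac{2}{m(1-\kappa)}\Big(\frac1{\alpha_1},\dots,\frac1{\alpha_n}\Big),\tag{1.1}$$
for which every constraint is an equality. This vector need not be optimal. We therefore ask: *for typical $\alpha_i$, how many of these windows are support vectors?* Theorem 2.10 gives a law of large numbers with its exact constant, and Theorem 2.4 shows that the constant depends on the denominator of $m/n$. We know of no earlier determination of even the order of this number.

The dual problem is a nonnegative deconvolution with a box kernel, so the closest work is in statistics. Cube-root counts are known for a single monotone function [5, 6]. Here many monotone functions interact, because sites at distance $m$ are coupled. Groeneboom and Jongbloed [7] identify this coupling as the obstacle to pointwise limit theory in uniform deconvolution; we do not address their pointwise conjecture. Johnstone and Raimondo [8] found a different arithmetic effect, in the minimax rates of periodic boxcar deconvolution.

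Counting active constraints by Stein's identity is an idea from [5], and controlling the count by a second-order identity is from [9]. Our cutoff argument follows the usual pattern of stochastic homogenization.

Indices are taken in $\mathbb Z_n$, and products of vectors are coordinatewise. We write $f(I)=\sum_{i\in I}f_i$ and $\overline f=f(\mathbb Z_n)/n$. The total variation of $f$ on an interval $J$ is $\mathrm{TV}_J(f)$. Constants $C$ do not depend on $n$ or $m$.

### Window Classifiers

**Definition 1.1.** Let $1\le m<n$, $\kappa<0$ and $\alpha_i\neq0$. Put $I_j=\{j,\dots,j+m-1\}$ and $\mathbf x_j=\sum_{i\in I_j}\alpha_i\mathbf e_i$. The *window SVM* is
$$\min\|\mathbf w\|^2\quad\text{such that}\quad\langle\mathbf w,\mathbf x_j\rangle+b\ge1,\quad\langle\mathbf w,\kappa\mathbf x_j\rangle+b\le-1\quad(j\in\mathbb Z_n).$$
Let $S$ be the set of $j$ for which $\mathbf x_j$ lies on the optimal margin, and let $N=|S|$.

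The generalized machine of [1], with non-strict constraints as in its examples, solves this problem separately in each row.

**Example 1.2.** Let $n=3$, $m=2$, $\kappa=-1$ and $\alpha=(1,1,\frac12)$. Then (1.1) has squared norm $\frac32$. The vector $\frac23(1,1,1)$ is feasible with $b=0$ and has squared norm $\frac43$. $\square$

**Definition 1.3.** A sequence of pairs $(n,m)$ with $n>m\to\infty$ has *type* $q\in\{2,3,\dots\}$ if $m/n$ has denominator $q$ in lowest terms. It has *type* $\infty$ if
$$\operatorname{dist}(rm,n\mathbb Z)/m^{2/3}\to\infty\quad\text{for every integer }r\ge1.$$
In particular, the type is $\infty$ if $m/n$ tends to zero or to an irrational number.

From now on the $\alpha_i$ are independent with a fixed common law. Put $d_i=\alpha_i^2$ and $t_i=\log d_i$. We normalize $\mathbb Ed_0=1$, put $\sigma^2=\operatorname{Var}d_0$, and make the following assumption.

**(A)** We have $\mathbb Ed_0^8<\infty$, and $\mathbb Ed_0^{-\varepsilon_0}<\infty$ for some $\varepsilon_0>0$. The variable $t_0$ has an absolutely continuous density $p$, and $h_i=-p'(t_i)/p(t_i)$ has a finite eighth moment.

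Gaussian and lognormal entries satisfy (A). Integration by parts gives $\mathbb Eh_0=0$ and $\mathbb Eh_0d_0=1$.

Put $\rho=\min_j\langle\mathbf w,\mathbf x_j\rangle$. The constraints say $1-\rho\le b\le-1-\kappa\rho$. Hence $\rho=2/(1-\kappa)$ at the optimum, and $\kappa\mathbf x_j$ lies on the margin exactly when $\mathbf x_j$ does. With $u_i=\frac12m(1-\kappa)\alpha_iw_i$, the problem is to minimize $\sum u_i^2/d_i$ subject to $u(I_j)\ge m$.

By Lagrange duality, $u=dv$, where $v$ is the unique maximizer of $\overline{2v-dv^2}$ over the cone of vectors $\sum_j\lambda_j1_{I_j}$ with $\lambda\ge0$. Moreover,
$$\overline{2v-dv^2}=\frac{m^2(1-\kappa)^2}{4n}\|\mathbf w\|^2.\tag{1.2}$$
We represent $v$ by the $\lambda\geq0$ of least norm, a choice that commutes with rotations. By complementary slackness, $\lambda$ is supported in $S=\{j:u(I_j)=m\}$.

**Proposition 1.4.** Let $Q$ be the projection onto $\mathcal L=\operatorname{span}\{1_{I_j}:j\in S\}$ that is orthogonal for the inner product $\sum_i d_if_if_i'$.

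(i) Either $S=\mathbb Z_n$ or $N=\operatorname{tr}Q$.

(ii) The map $t\mapsto v$ is locally Lipschitz, and $\partial v_i/\partial t_k=-Q_{ik}v_k$ almost everywhere.

(iii) For large $m$, the variable $\Lambda=1+\sum_{j=-m}^m\lambda_j$ satisfies $\mathbb E\Lambda^4\le C$.

**Proof.** (i) If $\sum c_j1_{I_j}=0$, differencing gives $c_j=c_{j-m}$. So if the windows in $S$ are dependent, $S$ contains a coset of the subgroup generated by $m$. The windows of that coset cover all sites equally often, whence $\overline u=1$. The numbers $u(I_j)\ge m$ then have average $m$, and so $S=\mathbb Z_n$.

(ii) Let $v'$ correspond to $d'$. Adding the two variational inequalities gives
$$\langle d'(v'-v),v'-v\rangle\le\langle(d-d')v,v'-v\rangle,$$
which proves the Lipschitz property. Consider a point of differentiability. Strict constraints remain strict nearby, so $\partial_kv\in\mathcal L$. For $j\in S$, the function $u(I_j)$ is at its minimum value $m$. Hence $\partial_ku=d(\partial_kv+v_k\mathbf e_k)$ is perpendicular to $\mathcal L$. It follows that $\partial_kv=-v_kQ\mathbf e_k$.

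(iii) Let $J$ be an interval with $|J|\le m/2$. The windows $I_j$, $j\in J$, contain a common interval $J'$ of length $k\ge m/2$. If some $j\in J$ has $\lambda_j>0$, then $m=u(I_j)\ge\lambda(J)d(J')$. The arithmetic–geometric mean and Jensen inequalities give, for large $m$,
$$\mathbb E\lambda(J)^4\le16\big(\mathbb Ed_0^{-4/k}\big)^k\le16\big(\mathbb Ed_0^{-\varepsilon_0}\big)^{4/\varepsilon_0}.$$
Five such intervals cover $[-m,m]$. $\square$

## 2. The Number of Support Vectors

The vector $v$ will turn out to vary on the scale $m^{2/3}$, while its jumps are linked at distance $m$. These two steps generate a lattice with $q$ rows, on which we define the constant.

**Definition 2.1.** For $2\le q\le\infty$, let $\Gamma=\mathbb Z\times\mathbb Z_q$, where $\mathbb Z_\infty=\mathbb Z$. Write $\nabla_kF_x=F_x-F_{x-e_k}$ for $k=1,2$. Let $(\zeta_x)_{x\in\Gamma}$ be independent standard normal variables. A *pair* $(\mu,U)$ consists of two random fields on $\Gamma$, jointly stationary with $\zeta$, such that
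$$\mu\ge0,\qquad\mathbb E\mu_0\le1,\qquad\mathbb EU_0^2<\infty,\qquad\nabla_1U=\nabla_2\mu.$$
With the convention $0/0=0$, put
$$K_q^3=\sup_{(\mu,U)}\frac{(\mathbb E\zeta_0U_0)^4}{2\,\mathbb EU_0^2}.\tag{2.1}$$

We may replace both fields by their conditional expectations given $\zeta$, and then add constants so that $\mathbb E\mu_0=1$ and $\mathbb EU_0=0$. This does not decrease the ratio. We call the resulting pair *reduced*. It is a function of independent variables, so it is ergodic under every shift of infinite order. For finite $q$, the sum $\sum_rU_{(j,r)}$ does not depend on $j$, and hence vanishes for a reduced pair.

We use two known results about a standard Brownian motion $W$.

* Let $\mathcal E_T(r)$ be the minimum of $\int_0^T\xi'^2$ over absolutely continuous $\xi$ with $\xi(0)=0$ and $|\xi-W|\le r$ on $[0,T]$. Then $\mathcal E_T(r)/T\to\pi^2/(24r^2)$ in $L^1$ as $T\to\infty$. The convergence is [10, Theorem 1.1], and the constant is identified in [11].
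* For two-sided $W$, we have $\mathsf M:=\mathbb E\max_{t\in\mathbb R}(W(t)-t^2/2)=0.99619\ldots$; see [12, (2.5)].

**Proposition 2.2.** Let $(z_j)_{j\in\mathbb Z}$ be independent standard normal variables. If $f$ is square integrable and jointly stationary with $z$, then
$$(\mathbb Ez_0f_0)^4\le\tfrac{2\pi^2}3\,(\mathbb E|f_1-f_0|)^2\,\mathbb Ef_0^2.$$
The constant is best possible.

**Proof.** Enlarge the probability space so that $z_j=W(j)-W(j-1)$. Write $W=\xi+(W-\xi)$, with $\xi$ the minimizer, and sum by parts:
$$\Big|\sum_{j=1}^Tz_jf_j\Big|\le\mathcal E_T(r)^{1/2}\Big(\sum_{j=1}^Tf_j^2\Big)^{1/2}+r\big(|f_T|+\mathrm{TV}_{[1,T]}(f)\big).$$
Take expectations, divide by $T$, let $T\to\infty$, and optimize in $r$. This proves the inequality.

For sharpness, let $L=2^k$ and $\tau=T/L$. Minimize $\mathcal D=\sum_{j=1}^L(\xi_j-\xi_{j-1})^2/\tau$ subject to $|\xi_j-W(j\tau)|\le1$ for $0\le j\le L$. Put $f_j=(\xi_j-\xi_{j-1})/\tau$ for $1\le j\le L$, put $f_0=f_{L+1}=0$, and let $\mathcal V=\sum_{j=0}^L|f_{j+1}-f_j|$. The optimality conditions give
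$$(\xi_j-W(j\tau))(f_{j+1}-f_j)=|f_{j+1}-f_j|.$$
Hence $\sqrt\tau\sum z_jf_j=\mathcal D+\mathcal V$, where $z_j$ are the normalized increments of $W$ on the grid.

Concatenate independent copies of $(z_j,f_j)_{1\le j\le L}$ and apply a uniform shift. The resulting stationary sequence requires a constant of at least
$$\frac{(\mathbb E\mathcal D+\mathbb E\mathcal V)^4}{T(\mathbb E\mathcal V)^2\,\mathbb E\mathcal D}\ge\frac{16\,\mathbb E\mathcal D}T.$$

As $k\to\infty$, compactness and lower semicontinuity show that $\mathcal D$ increases to the continuous minimum $\mathcal E_T^*$ with both ends free. Let $\xi$ attain $\mathcal E_T^*$, and let $\xi^0$ attain $\mathcal E_1(1)$. Replacing $\xi$ by $t\xi+(1-t)\xi^0$ on $[0,1]$ gives
$$\sqrt{\mathcal E_T(1)}\le\sqrt{\mathcal E_T^*}+\sqrt{\mathcal E_1(1)}+2.$$
By Fatou's lemma, $\liminf\mathbb E\mathcal E^*_T/T\ge\pi^2/24$, as required. $\square$

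**Proposition 2.3.** For every $\varepsilon>0$ there is a square integrable sequence $Y$, a shift-equivariant function of $z$, such that $Y_j-Y_{j-1}\ge-1$ and
$$(\mathbb Ez_0Y_0)^4/\mathbb EY_0^2\ge\tfrac{128}{27}\mathsf M^3-\varepsilon.$$

**Proof.** We use isotonic regression, described through its inverse process. Let $z_j=W(j)-W(j-1)$ and $\gamma>0$. For $x\in\mathbb R$, let $V(x)$ be the least minimizer over $k\in\mathbb Z$ of
$$\Pi_x(k)=\gamma W(k)+\tfrac12(k-x)^2.$$
Then $V$ is nondecreasing. Put $Y_j=\sup\{x:V(x)<j\}-j+\frac12$. This sequence is equivariant and has increments at least $-1$. It is square integrable by a Gaussian union bound.

Since $\Pi_x(j)-\Pi_x(j-1)=\gamma z_j+j-\frac12-x$, we have
$$\gamma z_jY_j-\tfrac12Y_j^2=\int_{\mathbb R}\big(1_{V(x)<j}-1_{x<j-1/2}\big)\big(\Pi_x(j)-\Pi_x(j-1)\big)\,dx.$$
The integral of the absolute value is at most $\gamma|z_jY_j|+\frac12Y_j^2$. The law of the integrand depends only on $x-j$. For $|x|<\frac12$, its sum over $j$ is $\Pi_x(0)-\min\Pi_x$. Therefore
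$$\gamma\mathbb Ez_0Y_0-\tfrac12\mathbb EY_0^2=\int_{-1/2}^{1/2}\mathbb E\max_k\big(kx-\gamma W(k)-\tfrac12k^2\big)\,dx\ge M_\gamma,$$
where $M_\gamma$ is the value of the convex integrand at $x=0$. Brownian scaling and Fatou's lemma give $M_\gamma\ge\gamma^{4/3}(\mathsf M-o(1))$ as $\gamma\to\infty$. Finally, $(M_\gamma+y/2)^4\ge\frac{128}{27}M_\gamma^3y$ for $y\geq0$. Apply this with $y=\mathbb EY_0^2$. $\square$

**Theorem 2.4.** We have $K_2^3=\pi^2/3=3.289\ldots$, and $3.1<K_q^3\le4\pi^2/3$ for all $q$. For $5\le q\le\infty$ we have $K_q^3>3.358$. In particular, $K_\infty>K_2$.

**Proof.** Every pair satisfies $\mathbb E|\nabla_1U_0|\le2$. Proposition 2.2, applied to one row, gives $K_q^3\le4\pi^2/3$.

Let $q=2$. A reduced pair has $U_{(j,r)}=(-1)^rf_j$. With $z_j=(\zeta_{(j,0)}-\zeta_{(j,1)})/\sqrt2$, we get $\mathbb E\zeta_0U_0=\mathbb Ez_0f_0/\sqrt2$. Proposition 2.2 now gives $K_2^3\le\pi^2/3$.

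Conversely, take a nearly extremal $(z,f)$, scaled so that $\mathbb E|f_1-f_0|=2$. Multiply both sequences by one independent random sign. With an independent copy $z'$ of $z$, put
$$\zeta_{(j,r)}=\frac{(-1)^rz_j+z_j'}{\sqrt2},\qquad U_{(j,r)}=(-1)^rf_j,\qquad\mu=(\nabla_1U)_+.$$
This is a pair whose ratio is arbitrarily close to $\pi^2/3$.

Let $q\ge3$, and let $c$ be a finitely supported unit vector on $\mathbb Z_q$. Put $z_{(j,r)}=\sum_kc_k\zeta_{(j,r+k)}$. Apply Proposition 2.3 in every row, and take $\mu=1+\nabla_1Y$ and $U=\nabla_2Y$. Gaussian conditioning gives
$$\mathbb E\zeta_0U_0=(c_0-c_1)\,\mathbb Ez_0Y_0.$$
Adjacent rows of $z$ have correlation $\varrho=\sum c_kc_{k+1}$. The Hermite expansion of $Y_0$ (Gebelein's inequality) gives $\mathbb EU_0^2\le2(1+|\varrho|)\mathbb EY_0^2$. Thus
$$K_q^3\ge\frac{(c_0-c_1)^4}{4(1+|\varrho|)}\cdot\frac{128}{27}\mathsf M^3.$$
The choice $(c_0,c_1)=(1,-1)/\sqrt2$ gives $\frac{256}{81}\mathsf M^3>3.1$. For $q\ge5$, take $(c_{-1},c_0,c_1,c_2)=(1,4,-4,-1)/\sqrt{34}$. Then $\varrho=-\frac4{17}$, and the bound is $\frac{32768}{9639}\mathsf M^3>3.358$. $\square$

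We now fix a sequence $(n,m)$ of type $q$. All estimates are for large $m$.

**Definition 2.5.** A random vector is *stationary* if its joint law with $d$ is invariant under rotations of $\mathbb Z_n$. A sequence of vectors $g=\sum_j\lambda_j1_{I_j}-1$ is *feasible* if $\lambda\ge0$ is stationary and satisfies the bound in Proposition 1.4(iii). A *noise* is a vector $\eta_i=\varphi(d_i)$, with $\varphi$ fixed, whose entries have mean zero, variance $s^2>0$ and a finite eighth moment. Put
$$\beta(g)=m^{2/3}\,\mathbb Eg_0^2,\qquad\mathcal J_\eta(g)=m^{2/3}\,\mathbb E(2\eta_0g_0-g_0^2).$$
For $\delta>0$, let $\ell=\lceil\delta m^{2/3}\rceil$ and $(Af)_i=\ell^{-1}\sum_{k=0}^{\ell-1}f_{i+k}$.

Since $g_i-g_{i-1}=\lambda_i-\lambda_{i-m}$, a feasible sequence satisfies $\mathbb E|g_1-g_0|\le C/m$.

**Proposition 2.6.** Let $\eta$ be a noise.

(i) Suppose that $f$ is stationary and $\mathbb E|f_1-f_0|\le C/m$. Then, with constants independent of $\delta\in(0,1]$,
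$$m^{2/3}\,\mathbb E\big|\overline{\eta f}-\overline{A\eta\,Af}\big|\le C\delta^{1/6}\beta(f)^{1/6},\tag{2.2}$$
$$m^{2/3}\,\mathbb E\big|\overline{\eta f}\big|\le C\big(\beta(f)^{1/2}+\beta(f)^{1/6}\big).\tag{2.3}$$

(ii) Suppose that $g$ is feasible, and that $\phi\in C^1[-1,\infty)$ satisfies $0\le\phi(x)\le Cx^2$ and $|\phi'(x)|\le C(1+|x|)$. Then
$$m^{2/3}\,\mathbb E\big|\overline{\eta\,\phi(g)}\big|\le Cm^{-1/18}\beta(g)^{1/3}.\tag{2.4}$$

**Proof.** For an interval $J$, let $H_J=\max|\eta(I)|/|I|^{1/3}$, taken over its subintervals. Each subinterval is a disjoint union of dyadic intervals, at most two of each length. The maximum of $|\eta(I)|$ over the dyadic intervals of length $2^k$ has $L^8$ norm at most $C(|J|2^{-k})^{1/8}2^{k/2}$. Multiplying by $2^{-k/3}$ and summing gives $\|H_J\|_8\le C|J|^{1/6}$.

Let $f\ge0$ on $J$. If $\{f>y\}$ has $c(y)$ components, then
$$|\eta(\{f>y\})|\le H_J\,c(y)^{2/3}\,|\{f>y\}|^{1/3}.$$
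Also $\int_0^\infty c(y)\,dy\le\mathrm{TV}_J(f)+\min_Jf$. Integration in $y$ and Hölder's inequality give
$$|(\eta f)(J)|\le H_J\big(\mathrm{TV}_J(f)+\min_Jf\big)^{2/3}f(J)^{1/3}.\tag{2.5}$$

For (i), take $|J|=\ell$. Apply (2.5) to the positive and negative parts of $f-f(J)/\ell$, and use the Cauchy–Schwarz inequality:
$$\Big|\sum_J\eta_i\big(f_i-f(J)/\ell\big)\Big|\le2H_J\,\mathrm{TV}_J(f)^{2/3}\Big(\ell\sum_Jf_i^2\Big)^{1/6}.$$
By Hölder's inequality with exponents $6,\frac32,6$, the expectation is at most $C\ell^{7/6}m^{-2/3}(\mathbb Ef_0^2)^{1/6}$. Dividing by $\ell$ and averaging over the translates of $J$ proves (2.2). Then (2.3) follows from the case $\delta=1$ and the Cauchy–Schwarz inequality.

For (ii), apply (2.5) to $\phi(g)$ on $I_0$. There $|g|\le\Lambda$ and $\mathrm{TV}_{I_0}(g)\le\Lambda$. Hölder's inequality with exponents $6,2,3$ gives
$$\mathbb E\big|\overline{\eta\phi(g)}\big|\le\frac Cm\,\mathbb E\Big[H_{I_0}\Lambda^{4/3}\Big(\sum_{I_0}g_i^2\Big)^{1/3}\Big]\le Cm^{-1/2}(\mathbb Eg_0^2)^{1/3}.\qquad\square$$

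Define the homomorphism $\iota:\Gamma\to\mathbb Z_n$ by $\iota(j,r)=j\ell+rm$. The *cell* of $x\in\Gamma$ is $\iota x+\{0,\dots,\ell-1\}$. By Definition 1.3, the cells of any fixed finite subset of $\Gamma$ are eventually disjoint. The central limit theorem then shows that
$$\zeta^m_x=\sqrt\ell\,(A\eta)_{\iota x}/s$$
converges in law to $\zeta$. We also record that, for $a_1,a_2>0$,
$$\max_{\delta>0}\big(2s\delta^{1/2}a_1-\delta^2a_2\big)=\tfrac32s^{4/3}\big(a_1^4/(2a_2)\big)^{1/3}.\tag{2.6}$$

**Proposition 2.7.** Every feasible sequence satisfies $\limsup\mathcal J_\eta(g)\le\frac32s^{4/3}K_q$.

**Proof.** We may pass to a subsequence that attains the upper limit, and assume $\mathcal J_\eta(g)\ge0$. Then $\beta(g)$ is bounded, by (2.3). Fix $\delta\le1$ and put
$$U^m_x=\frac m\ell(Ag)_{\iota x},\qquad\mu^m_x=\frac m\ell\sum_{k=0}^{\ell-1}(A\lambda)_{\iota x-k}.$$
These fields are jointly stationary with $\zeta^m$, and $\nabla_1U^m=\nabla_2\mu^m$. Moreover,
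$$\mathbb E\mu^m_0=1+\mathbb Eg_0\to1,\qquad\delta^2\,\mathbb E(U_0^m)^2\le\beta(g).$$
So along a further subsequence $(\zeta^m,\mu^m,U^m)$ converges in law, and by Fatou's lemma the limit is a pair. The products $\zeta_0^mU_0^m$ are bounded in $L^{8/5}$, so their means converge. By (2.2),
$$\limsup\mathcal J_\eta(g)\le2s\delta^{1/2}\,\mathbb E\zeta_0U_0-\delta^2\,\mathbb EU_0^2+C\delta^{1/6}.$$
Apply (2.6) and (2.1), and let $\delta\to0$. $\square$

For the converse we first localize a pair. If $q<\infty$, let $B=\{0,\dots,R\}\times\mathbb Z_q$, and let $\partial B$ consist of its first and last columns. If $q=\infty$, let $B=\{0,\dots,R\}^2$, and let $\partial B$ consist of its four sides.

**Proposition 2.8.** Let $(\mu,U)$ be a reduced pair with $a_1=\mathbb E\zeta_0U_0$ and $a_2=\mathbb EU_0^2$, and let $\varepsilon>0$. For all large $R$ there are bounded continuous functions $Y_x$ of $\zeta|_B$, zero unless $x\in B\setminus\partial B$, such that $\nabla_1Y\ge-1$ and
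$$\frac1{|B|}\sum_{x\in B}\mathbb E\zeta_x\nabla_2Y_x\ge a_1-\varepsilon,\qquad\frac1{|B|}\sum_{x\in B}\mathbb E(\nabla_2Y_x)^2\le a_2+\varepsilon.$$

**Proof.** There is a field $Z$ with $Z_0=0$, $\nabla_1Z=\mu-1$ and $\nabla_2Z=U$. For finite $q$ this uses $\sum_rU_{(j,r)}=0$.

By the ergodic theorem, the oscillation of $Z$ on the row $r=0$ of $B$ is $o(R)$. Its oscillation on a column of $B$ has a law that does not depend on the column, and is $o(R)$ in probability. Use $k+1$ nearly equally spaced columns, including the first and last. Since $Z_{(j,r)}+j$ is nondecreasing in $j$, we obtain $\max_B|Z|\le R/k+o_{\mathbb P}(R)$. As $k$ is arbitrary, $\max_B|Z|=o_{\mathbb P}(R)$.

Fix $\theta\in(0,1)$. Let $\chi_x=\min\{1,\operatorname{dist}(x,\partial B)/(\theta R)\}$ on $B$, and let $\chi=0$ elsewhere. Put
$$\Omega=\{\max_B|Z|\le\theta^2R\},\qquad Y=(1+\theta)^{-1}1_\Omega\,\chi Z.$$
On $\Omega$ we have $|\nabla_k(\chi Z)-\chi\nabla_kZ|\le\theta$. Hence $\nabla_1Y\ge-1$. Since $\mathbb P(\Omega)\to1$ and $\chi<1$ on a fraction $O(\theta)$ of $B$,
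$$|B|^{-1}\sum_{x\in B}\mathbb E(\nabla_2Y_x-U_x)^2\le C\theta+o(1).$$
For small $\theta$, this gives both inequalities with $\varepsilon/2$.

Now condition on $\zeta|_B$. This preserves the constraints and the first sum, and does not increase the second. Finally, mollify in the variables $\zeta|_B$. This preserves the constraints and changes the sums arbitrarily little. $\square$

**Proposition 2.9.** For every $\varepsilon>0$ there is a feasible sequence $\tilde g$ with
$$|\tilde g_i|\le Cm^{-1/3},\qquad\liminf\mathcal J_\eta(\tilde g)\ge\tfrac32s^{4/3}K_q-\varepsilon,\qquad\operatorname{Var}\big(m^{2/3}\,\overline{h\tilde g}\big)\to0.$$

**Proof.** Take a nearly extremal reduced pair. Changing the sign of $\zeta$ if necessary, assume $a_1>0$. Let $\delta$ attain (2.6), and take $B$ and $Y$ from Proposition 2.8 with a small tolerance $\varepsilon'$. Let $\mathcal T$ be the union of the cells of $B$.

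We first pack $\mathbb Z_n$ with translates of $\mathcal T$. Let $B^*$ be a much larger box tiled by translates of $B$, and let $\mathcal T^*$ be the union of its cells. Place independent uniform translates of $\mathcal T^*$ one after another. In each, keep those copies of $\mathcal T$ that meet no earlier translate of $\mathcal T^*$. The copies kept are disjoint, and the expected fraction they cover is
$$\frac{|\mathcal T^*|}n\sum_{k\ge0}\Big(1-\frac{|\mathcal T^*-\mathcal T|}n\Big)^k=\frac{|\mathcal T^*|}{|\mathcal T^*-\mathcal T|}\ge\frac{|B^*|}{|B^*-B-\{0,e_1\}|}.$$
Here the minus signs between sets denote sets of differences. The last ratio tends to one as $B^*$ grows. So there are deterministic packings covering $(1-o(1))n$ sites. Rotate such a packing uniformly, independently of $d$.

On each tile $\nu+\mathcal T$, evaluate $Y$ at the variables $\zeta^m$ formed from the cells of that tile, and set
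$$y_{\nu+\iota x+k}=(\ell Y_x-k)/m\qquad(0\le k<\ell).$$
Here $x$ runs over $B$, except that the top row is omitted when $q=\infty$. Set $y=0$ elsewhere.

Within a cell, the increments of $y$ are $-1/m$. Between consecutive cells of a row they are $(\ell\nabla_1Y_x+\ell-1)/m\ge-1/m$. Each row starts at zero and ends at a nonpositive value. Hence $\lambda_i=1/m+y_i-y_{i-1}\ge0$ everywhere, and $\Lambda$ is bounded. The corresponding feasible vector is $\tilde g_i=y_i-y_{i-m}$.

This vector vanishes off the tiles. On the cell $x$ of a tile it equals $(\ell/m)\nabla_2Y_x$. When $q=\infty$, the top and bottom rows carry an extra term, independent of $d$ and of size at most $\ell/m$. Thus $|\tilde g_i|\le Cm^{-1/3}$, and the central limit theorem gives
$$\liminf\mathcal J_\eta(\tilde g)\ge2s\delta^{1/2}(a_1-\varepsilon')-\delta^2\big(\sqrt{a_2+\varepsilon'}+\sqrt{2/R}\big)^2.$$
This proves the second assertion for small $\varepsilon'$ and large $R$.

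Given the rotation, $\overline{h\tilde g}$ is a sum of $O(n/\ell)$ independent terms whose common law does not depend on the rotation. Each has second moment $O(n^{-2}\ell^3m^{-2})=O(n^{-2})$. So the stated variance is $O(m^{2/3}/n)$. $\square$

**Theorem 2.10.** Assume (A), and let $\kappa<0$. Along every sequence of type $q\in\{2,3,\dots,\infty\}$,
$$\frac{(\sigma m)^{2/3}}n\,N\longrightarrow K_q\quad\text{in }L^1,\tag{2.7}$$
and
$$\mathbb E\|\mathbf w\|^2=\frac{4n}{(1-\kappa)^2m^2}\Big(1+\big(\tfrac32K_q+o(1)\big)\frac{\sigma^{4/3}}{m^{2/3}}\Big).\tag{2.8}$$

**Proof.** Put $g=v-1$, $\eta=1-d$ and $c_*=\frac32\sigma^{4/3}K_q$. By Proposition 1.4, $g$ is feasible.

**The norm.** The dual objective is
$$\overline{2v-dv^2}=\overline{2-d}+\overline{2\eta g-g^2}+\overline{\eta g^2}.$$
Comparison with $v=1$, together with (2.3) and (2.4), shows that $\beta(g)$ is bounded. The last term is therefore $o(m^{-2/3})$ in $L^1$. The same holds for the vector $\tilde g$ of Proposition 2.9. Comparison with $1+\tilde g$ gives $\liminf\mathcal J_\eta(g)\ge c_*-\varepsilon$. With Proposition 2.7 we obtain $\mathcal J_\eta(g)\to c_*$, and (1.2) proves (2.8).

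**The dual vector.** The average of $g$ and $\tilde g$ is feasible, and
$$\mathcal J_\eta\Big(\frac{g+\tilde g}2\Big)=\frac{\mathcal J_\eta(g)+\mathcal J_\eta(\tilde g)}2+\frac{\beta(g-\tilde g)}4.$$
By Proposition 2.7, $\limsup\beta(g-\tilde g)\le2\varepsilon$. Since $\tilde g\to0$ uniformly and $\varepsilon$ is arbitrary,
$$\mathbb P(|g_0|>\tau)=o(m^{-2/3})\quad\text{for every }\tau>0.\tag{2.9}$$

Next apply Proposition 2.7 to $g$ with the noise $\eta+\theta h$, for small real $\theta$:
$$c_*+\limsup\big(2\theta m^{2/3}\,\mathbb Eh_0g_0\big)\le\tfrac32K_q\big(\sigma^2-2\theta+\theta^2\mathbb Eh_0^2\big)^{2/3}.$$
Letting $\theta\to0$ from both sides gives $m^{2/3}\mathbb Eh_0g_0\to-K_q\sigma^{-2/3}$.

By (2.3), the $L^1$ distance between $m^{2/3}\overline{hg}$ and $m^{2/3}\overline{h\tilde g}$ has upper limit $O(\varepsilon^{1/6})$. The constant does not depend on $\varepsilon$, because $\mathbb E|\tilde g_1-\tilde g_0|\le2/m$. The variance of the second variable tends to zero. Hence
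$$m^{2/3}\,\overline{hg}\to-K_q\sigma^{-2/3}\quad\text{in }L^1.\tag{2.10}$$

**The rank.** Choose a continuous $\omega:[0,\infty)\to[0,1]$ that has compact support in $(0,\infty)$ and equals one on $[1/e,2]$. Put $\psi(x)=\int_1^x\omega(y)\,dy/y$ and $\psi_i=\psi(v_i)$. The function $\phi(x)=x-\psi(1+x)$ satisfies the conditions of Proposition 2.6(ii). So (2.10) remains true with $(\psi_i)$ in place of $g$.

Let $\partial_i=\partial/\partial t_i$ and $D_i=\partial_i-h_i$. Proposition 1.4(ii) gives
$$\sum_iQ_{ii}\,\omega(v_i)=-\sum_ih_i\psi_i-\sum_iD_i\psi_i.\tag{2.11}$$
The matrix $Q$ is diagonally conjugate to an orthogonal projection. Hence $0\le Q_{ii}\le1$, $Q_{ik}Q_{ki}\ge0$ and $\sum_{i,k}Q_{ik}Q_{ki}=\operatorname{tr}Q$. By (2.9), the left side of (2.11) differs from $\operatorname{tr}Q$ by $o(nm^{-2/3})$ in $L^1$.

For smooth compactly supported $F,G$ and $i\ne k$, integration by parts gives
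$$\mathbb ED_iF=0,\qquad\mathbb E(D_iF\,D_kG)=\mathbb E(\partial_kF\,\partial_iG).$$
By cutoff and mollification, these identities extend to bounded, locally Lipschitz functions with square integrable gradients.

The $\psi_i$ are such functions. Indeed, for a fixed matrix $X$ of full column rank, the matrices $X(X^{\top}\Delta X)^{-1}X^{\top}\Delta$ are bounded over all positive diagonal $\Delta$ [13]. So $Q$ is bounded for fixed $n$, and $|\partial_k\psi_i|$ is at most a multiple of $v_k\in L^2$.

Taking expectations in (2.11) now gives $\mathbb E\operatorname{tr}Q=O(nm^{-2/3})$. We also have
$$\partial_k\psi_i\,\partial_i\psi_k=\omega(v_i)\omega(v_k)Q_{ik}Q_{ki},\qquad\mathbb Eh_0^2\psi_0^2\le C(\mathbb E|\psi_0|^3)^{2/3}\le Cm^{-4/9}.$$
Therefore, since $m<n$,
$$\mathbb E\Big(\sum_iD_i\psi_i\Big)^2\le3\,\mathbb E\operatorname{tr}Q+Cnm^{-4/9}=o(n^2m^{-4/3}).$$
Thus (2.11) proves (2.7) with $\operatorname{tr}Q$ in place of $N$.

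**The count.** By Proposition 1.4(i), it remains to show that $\mathbb P(S=\mathbb Z_n)=o(m^{-2/3})$. On this event, $d_iv_i=d_{i+m}v_{i+m}$ for all $i$.

Let $P$ be the fraction of indices with $(1-\tau)d_i>(1+\tau)d_{i+m}$. Choose $\tau>0$ so small that $p_0=\mathbb EP>0$. Each indicator depends on at most two others, so $\operatorname{Var}P\le3/n$. If $S=\mathbb Z_n$, each index counted by $P$ has $|g_i|>\tau$ or $|g_{i+m}|>\tau$. The inequalities of Chebyshev and Markov, with (2.9), give
$$\mathbb P(S=\mathbb Z_n)\le\frac{12}{p_0^2n}+\frac4{p_0}\,\mathbb P(|g_0|>\tau)=o(m^{-2/3}).\qquad\square$$

**Corollary 2.11.** For $x\in(0,1)$, let $K(x)=K_q$ if $x$ is rational with denominator $q$, and let $K(x)=K_\infty$ otherwise. Then $K$ is continuous at every irrational point and discontinuous at $\frac12$.

**Proof.** By Theorem 2.4, it suffices to show that $K_q\to K_\infty$. For each $q$, use (2.7) to choose $m_q\ge q$ such that, with $n_q=qm_q$, the number $(\sigma m_q)^{2/3}\mathbb EN/n_q$ is within $1/q$ of $K_q$. The sequence $(n_q,m_q)$ has type $\infty$, so these numbers tend to $K_\infty$. $\square$

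**Example 2.12.** Let the $\alpha_i$ be standard normal, so that $\sigma^2=2$ and $h_i=(d_i-1)/2$. For $m=n/2$,
$$N/n^{1/3}\to(2\pi^2/3)^{1/3}=1.873\ldots$$
For $m=\lfloor n/2+n^{3/4}\rfloor$, the ratio $m/n$ still tends to $\frac12$, but the type is $\infty$. In this case
$$N/n^{1/3}\to2^{1/3}K_\infty>1.886.\qquad\square$$

**Example 2.13.** Let the $\alpha_i$ be lognormal, so that $\mathbb E\alpha_0^{-2}=1+\sigma^2$. By (2.8), the expected squared norm of (1.1) is asymptotically $1+\sigma^2$ times the optimal one. By the last step in the proof of Theorem 2.10, the vector (1.1) is optimal with probability $o(m^{-2/3})$. $\square$

**Conclusion.** For the cyclic window data of [1] with random entries, the fraction of points that are support vectors is asymptotically $K_q(\sigma m)^{-2/3}$. The constant is given by (2.1) for every law satisfying (A), and it changes with the arithmetic of $m/n$. We have a closed form only for $K_2$, and we do not know whether $K_q<K_\infty$ for every finite $q$. We have not treated $\kappa\ge0$. Nor have we treated the transition ranges $0<|m/n-x|=O(n^{-1/3})$ around a rational $x>0$, which include the case $m=n-1$.

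## References

[1] X. Qi, S. Silvestrov and T. Nazir, Linear classification of data with support vector machines and generalized support vector machines, arXiv preprint, June 2016.

[2] A. Buhot and M. B. Gordon, Robust learning and generalization with support vector machines, *J. Phys. A* 34 (2001).

[3] D. Hsu, V. Muthukumar and J. Xu, On the proliferation of support vectors in high dimensions, arXiv:2009.10670.

[4] N. Ardeshir, C. Sanford and D. Hsu, Support vector machines and linear regression coincide with very high-dimensional features, arXiv:2105.14084.

[5] M. Meyer and M. Woodroofe, On the degrees of freedom in shape-restricted regression, *Ann. Statist.* 28 (2000).

[6] P. Groeneboom, Vertices of the least concave majorant of Brownian motion with parabolic drift, *Electron. J. Probab.* 16 (2011).

[7] P. Groeneboom and G. Jongbloed, Nonparametric estimation in uniform deconvolution and interval censoring, arXiv:2504.14555.

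[8] I. M. Johnstone and M. Raimondo, Periodic boxcar deconvolution and Diophantine approximation, *Ann. Statist.* 32 (2004), 1781–1804.

[9] P. C. Bellec and C.-H. Zhang, Second-order Stein: SURE for SURE and other applications in high-dimensional inference, *Ann. Statist.* 49 (2021), 1864–1903.

[10] M. Lifshits and E. Setterqvist, Energy of taut strings accompanying Wiener process, *Stochastic Process. Appl.* 125 (2015); arXiv:1405.1651.

[11] M. Lifshits and A. Podchishchailov, Asymptotic distribution of the derivative of the taut string accompanying Wiener process, arXiv:2411.04690.

[12] S. Janson, G. Louchard and A. Martin-Löf, The maximum of Brownian motion with parabolic drift, *Electron. J. Probab.* 15 (2010); arXiv:1002.0497.

[13] G. W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra Appl.* 112 (1989).
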